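\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rr}{rr}

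\title{A Depth Hierarchy for Learning Compositional Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one more layer, at any depth, turn an intractable learning problem into a tractable one? We prove that it can for smooth networks whose neurons do not saturate. The targets are deep versions of the random Hermite compositions of Tabanelli, Dandi, Pesce and Krzakala, on standard Gaussian inputs in $\R^d$. For every $L\ge2$ and all $C,\eta>0$, we give such a target that a $\tanh$ network with $L$ hidden layers and $d^{2+\eta}$ neurons learns from $d^{2+\eta}$ samples. Training is by layer-wise perturbed gradient descent, and its running time is a fixed polynomial in $d$. In contrast, no unsaturated network with $L-1$ hidden layers, $d^C$ neurons and polynomially bounded weights does asymptotically better than predicting zero. For polynomial activations the lower bound needs no condition on weights or saturation. We also determine, up to a factor of five in the exponent, the size needed at every smaller depth. The proof combines the unbalanced rank method of algebraic complexity with a norm bound for random tree tensors and a smoothness estimate for unsaturated networks.
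\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks is that they learn a compositional target one level at a time. To prove that depth matters in this way, one needs two results about the same target: a deep network can be trained to fit it, and a shallower network of comparable size cannot fit it.

Both results are available for two hidden layers against one \citep{SL22,RZG23,NDL23}. \citet{RWL26} recently obtained them for logarithmic depth against constant depth. Between these regimes, \citet{Saf26} separates all adjacent depths of ReLU networks, but his result concerns approximation only and uses inputs at exponential distance from the origin. This leaves a basic question.
\begin{center}
\textit{\textbf{Q1:} At every depth, is there an efficiently learnable target that is out of reach with one layer fewer?}
\end{center}

\citet{TDPK26} proposed a natural candidate. Each layer of their teacher selects a few random directions in the space of Hermite polynomials of the previous layer. For two such layers they analyze a spectral learner, conditionally on a recovery conjecture, and compare it with kernel methods. They list deeper hierarchies, generic neurons in place of Hermite coordinates, and a rigorous link to gradient training as open directions. Their comparison does not cover shallower networks that also learn features, which suggests a quantitative question.
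\begin{center}
\textit{\textbf{Q2:} For a random compositional target, what does each missing layer cost?}
\end{center}

We answer both questions for networks with smooth, unsaturated neurons. The randomness of the teacher is used twice. It makes the hidden features nearly Gaussian, so they can be learned in order. It also spreads the coefficient tensor of the target over many singular directions in very unbalanced flattenings, where the derivatives of a shallower network have low rank.

\section{Settings, Main Results, and Related Work}\label{sec:model}

\paragraph{Data and Target Functions.}
Fix a depth $L\ge2$, degrees $k_1,\dots,k_L\ge2$ and exponents $\eps_1,\dots,\eps_{L-1}>0$. Put
\[
\eps_0=1,\qquad d_j=\lceil d^{\eps_j}\rceil\ \ (0\le j<L),\qquad d_L=1,\qquad K_j=k_1\cdots k_j,\qquad K_0=1,
\]
and abbreviate $k=k_1$ and $K=K_L$. For $x\sim\mathcal N(0,I_d)$ the teacher computes
\begin{equation}\label{eq:teacher}
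h^{(0)}=x,\qquad h^{(j)}_i=\big\langle A^{(j)}_i,H_{k_j}(h^{(j-1)})\big\rangle\quad(i\in[d_j]),\qquad y=f^\star(x)=h^{(L)}.
\end{equation}
Here $H_\kappa=\He_\kappa/\sqrt{\kappa!}$ is the normalized Hermite tensor, with leading term $z^{\otimes\kappa}/\sqrt{\kappa!}$, and the $A^{(j)}_i$ are random symmetric tensors. Layer $j$ has degree $K_j$ in $x$. The case $L=2$, $k_2=2$ is the model of \citet{TDPK26} with the identity readout. Our lower bounds also allow other readouts (Remark~\ref{rem:readout}).

We let $d\to\infty$ with all other parameters fixed. Constants $c,C$ may depend on those parameters, and ``whp'' means with probability tending to one. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a scalar or tensor-valued function $F$, we write $\|F\|_p$ for the $L^p$ norm of $|F|$ under the standard Gaussian measure. The test error of a predictor $N$ is $\|N-f^\star\|_2^2$. Whp the zero predictor has error $1+o(1)$ (Lemma~\ref{lem:leading}).

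\paragraph{Student networks.}
A \emph{network} is a directed acyclic graph of neurons. Each neuron applies a scalar activation to its \emph{preactivation}, an affine function of $x$ and of its predecessors. The output is an affine function of $x$ and of all neurons, so arbitrary skip connections are allowed. The \emph{size} is the number of neurons. The \emph{depth} is the largest number of neurons on a path, that is, the number of hidden layers.

Fix a smooth nonpolynomial function $\varphi$ whose derivative of each order $i\ge1$ is bounded. Examples are $\tanh$, the sigmoid, softplus, GELU, SiLU and the sine.

\begin{definition}\label{def:regular}
A network is \emph{$(a,p)$-regular} if it is of one of the following two kinds.
\begin{enumerate}
\item[(S)] All activations equal $\varphi$, all weights and biases are at most $d^a$ in absolute value, and every preactivation $z$ satisfies $\E|z|^p\le d$.
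\item[(P)] All activations are polynomials of degree at most $d^{1/p}$. The weights are arbitrary.
\end{enumerate}
\end{definition}

The moment condition in (S) is what we mean by \emph{unsaturated}. It holds for every fixed $p$ and large $d$ if the preactivations have polylogarithmic moments. Large weights and cancellations are allowed, and nothing is assumed about how the network was found.

\paragraph{Expected performance: heuristic.}
One hidden layer can compute any polynomial map of degree $\kappa$ in $D$ variables with $O(D^\kappa)$ neurons. If the upper layers of the teacher are narrow, a student of depth $L$ therefore needs about $d^k$ neurons. A student of depth $\ell<L$ can merge the first $L-\ell+1$ teacher layers, at a cost of $d^{K_{L-\ell+1}}$ neurons. When the degrees grow quickly, one expects that it cannot do much better. The difficulty in proving this is that the student need not follow the teacher's decomposition, and only has to correlate with the target on average.

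\subsection*{Summary of Main Results}
The first two results assume rapidly growing degrees and shrinking widths (Assumption~\ref{ass:scales}).
\begin{itemize}
\item \textbf{Learning at the teacher's depth.} A depth-$L$ network with activation $\varphi$, trained layer by layer with perturbed gradient descent, reaches error $o(1)$ with $O(d^{k+5\eps_1})$ samples and neurons. The trained network is regular (Theorem~\ref{thm:train}).
\item \textbf{The cost of each missing layer.} At every depth $\ell<L$, regular networks with at most $d^{K_{L-\ell+1}/5}$ neurons have error at least $1-o(1)$, while $O(d^{K_{L-\ell+1}})$ neurons suffice for error $o(1)$ (Theorem~\ref{thm:cost}). This gives a hierarchy of sample complexities for the rule that returns the smallest network fitting the data (Corollary~\ref{cor:occam}).
\item \textbf{Arbitrary teachers.} With no separation of scales, the size exponent at any fixed student depth grows polynomially in the total degree $K$. This covers stacks of quadratic layers of equal width (Theorem~\ref{thm:general}).
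\end{itemize}
To our knowledge, this is the first separation in learning between all pairs of adjacent depths for standard activations.

\subsection{Further Related Work}

\paragraph{Depth separation.}
\citet{ES16} and \citet{Dan17} separate two hidden layers from one in approximation, and \citet{Tel16} separates widely different depths using highly oscillatory functions. \citet{VS20} show that, for well-behaved targets and distributions, ReLU separations at larger constant depths would settle open problems on threshold circuits. \citet{Saf26} avoids this barrier through his input distribution, and obtains an exponential gap with unrestricted weights. We keep Gaussian inputs and instead exclude the saturated neurons that simulate threshold gates. \citet{RWL26} also restrict the shallow network. Their lower bound, on the Boolean cube, approximates that network by a polynomial of degree at most $\sqrt d$. Such an argument cannot apply to our targets, which have constant degree.

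\paragraph{Hierarchical models and spectral methods.}
\citet{NDL23}, \citet{WNL23}, \citet{FWNL25} and \citet{DPZK25} analyze nonlinear feature learning in three-layer networks, and \citet{WTDKL26} study a power-law version of the two-level teacher. Deeper hierarchies are learned by \citet{AL23}, \citet{Dan26}, \citet{RDKL26} and \citet{Bru26}; the last also proves lower bounds against shallow networks from balanced flattenings of chaos tensors. Our learner alternates random nonlinear lifts with supervised projections, as does Neural LoFi \citep{DVATK26}. Transforming the labels before a spectral step is standard \citep{MM18,LL20}, and \citet{CM20} used the growth of a polynomial link to obtain a second-order signal. Our layer loss is a trace-penalty objective for eigenspaces \citep{WYLZ16}.

\paragraph{Rank methods and tensor networks.}
Ranks of coefficient matrices were used for arithmetic circuits by \citet{NW96}, and for neural architectures by \citet{CSS16} and \citet{RT18}. The idea of flattening with \emph{unequal} block sizes is due to \citet{LST21}, who derived a depth hierarchy for exact computation by arithmetic circuits. \citet{BDS22} refined the choice of sizes. Lemma~\ref{lem:rank} and the weights used for Theorem~\ref{thm:general} adapt this method. We add the passage from exact computation to Gaussian correlation, the analysis of random teachers, and weights that give the right exponent at every depth. Lemma~\ref{lem:flat} is in the spirit of max-flow bounds for random tensor networks \citep{Has17}.

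\section{Hierarchical Training and the Cost of a Missing Layer}\label{sec:method}

Each block of the learner consists of frozen random neurons followed by a trained linear map. That map is absorbed into the weights of the next block, so $L$ blocks form an ordinary network of depth $L$.

Fix $t_0$ with $\varphi^{(i)}(t_0)\ne0$ for $0\le i\le K$. Such a point exists: on an interval where $\varphi^{(K+1)}\neq0$, Rolle's theorem leaves each lower derivative only finitely many zeros. Set
\begin{equation}\label{eq:params}
n=\lceil d^{k+5\eps_1}\rceil,\qquad P_j=d_{j-1}^{k_j},\qquad \delta_j=P_j^{-4},\qquad \lambda_j=\delta_j^{2k_j}P_j^{-3}.
\end{equation}
The only fact we use about the optimizer is the following.

\begin{lemma}[{\citealp[Theorem 3]{JGNKJ17}}]\label{lem:pgd}
Let $F:\R^s\to\R$ have $\Lambda$-Lipschitz gradient and Hessian, with $F(0)-\inf F\le\Lambda$, and let $0<\tau\le\Lambda$. With probability at least $1-\eta$, perturbed gradient descent (PGD) started at $0$ stops within $O\big(\Lambda^2\tau^{-2}\log^4(s\Lambda^2/(\tau^2\eta))\big)$ steps, at a point where $|\nabla F|\le\tau$ and $\nabla^2F\succeq-\sqrt{\Lambda\tau}\,I$.
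\end{lemma}

\begin{algorithm}[t]
\caption{Layer-wise gradient training}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat h^{(0)}(x)=x$.
\FOR{$j=1$ to $L$}
\STATE Draw $w_1,\dots,w_n\sim\mathcal N(0,I_{d_{j-1}})$ and set $\psi(x)=n^{-1/2}\big(\varphi(t_0+\delta_j\,w_i\cdot\hat h^{(j-1)}(x))\big)_{i\le n}$.
\STATE Take $n$ fresh samples, write $\hat\E$ for their average, and set $\Sigma=\hat\E[\psi\psi^\top]+\lambda_jI$.
\IF{$j<L$}
\STATE For $U\in\R^{d_j\times n}$ define
\[
\mathcal R_j(U)=\tfrac14\big|U\Sigma U^\top-I\big|^2-\tfrac12\hat\E\big[(y^2-\hat\E y^2)\,|U\psi|^2\big].
\]
\STATE Run PGD on $\sqrt{d_j+\mathcal R_j}$ with $\Lambda=d$, $\tau=\lambda_j^2/d^3$ and $\eta=1/d$.
\ELSE
\STATE From $U=0\in\R^{1\times n}$, take $\lceil d^2/\lambda_L\rceil$ gradient steps of size $1/d$ on $\frac12\hat\E(y-U\psi)^2+\frac{\lambda_L}2|U|^2$.
\ENDIF
\STATE Set $\hat h^{(j)}=U\psi$.
\ENDFOR
\STATE \textbf{Return} $\hat f=\hat h^{(L)}$.
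\end{algorithmic}
\end{algorithm}

\paragraph{Recovery of a hidden layer.}
The first term of $\mathcal R_j$ in Algorithm~\ref{alg} asks for orthonormal features. The second rewards features whose energy correlates with $y^2$. The label is nearly homogeneous of degree $K/K_j$ in $h^{(j)}$, so it responds to the length of $h^{(j)}$ however many layers lie above. We show that this gives each of the $d_j$ feature directions a signal $(2K/K_j+o(1))/d_j$. The small scale $\delta_j$ and the ridge term $\lambda_j$ confine the block to polynomials of degree at most $k_j$, up to a small error.

\begin{assumption}[Random teacher]\label{ass:teacher}
The tensors $A^{(j)}_i\in(\R^{d_{j-1}})^{\otimes k_j}$ are symmetric and independent of each other and of the data. Entries with distinct unordered index tuples are independent $\mathcal N(0,d_{j-1}^{-k_j})$ variables.
\end{assumption}

\begin{assumption}[Separated scales]\label{ass:scales}
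With $Q=k\,2^{L-1}$,
\[
k_2\ge5,\qquad \eps_j\le k_{j+1}^{-2}\quad(1\le j<L),\qquad \eps_{j-2}\,k_j\ge K_{j-1}^{Q+6}\quad(3\le j\le L).
\]
\end{assumption}

For any $L$, $k\ge2$ and $k_2\ge5$, these conditions can be met by choosing $\eps_1,k_3,\eps_2,k_4,\dots$ in that order. They imply $\eps_j\le\eps_{j-1}/6$ for $1\le j<L$, and $k_j\ge5$ for $j\ge2$.

\begin{theorem}[Learning at depth $L$]\label{thm:train}
Under Assumptions~\ref{ass:teacher}--\ref{ass:scales}, the following holds whp. Algorithm~\ref{alg} uses $Ln$ samples and at most $d^{43k^2}$ gradient steps. It returns a network $\hat f$ of depth $L$ and size $Ln$, with activation $\varphi$, such that
\[
\|\hat f-f^\star\|_2^2=O(1/d_{L-1})=o(1).
\]
For every fixed $p$, this network is whp $(6k^2,p)$-regular.
\end{theorem}

\begin{theorem}[Cost of missing layers]\label{thm:cost}
Under Assumptions~\ref{ass:teacher}--\ref{ass:scales}, let $1\le\ell<L$.
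\begin{enumerate}
\item[(i)] For every $a>0$ there is $p$ such that, whp over the teacher,
\[
\inf\Big\{\|N-f^\star\|_2^2:\ N\text{ is $(a,p)$-regular, of depth}\le\ell\text{ and size}\le d^{K_{L-\ell+1}/5}\Big\}\ge1-o(1).
\]
\item[(ii)] A network of depth $\ell$ and size $O(d^{K_{L-\ell+1}})$, with polynomial activations of degree at most $K$, computes $f^\star$ exactly. There is also $a$ such that, for every $p$, whp an $(a,p)$-regular network of kind {\rm(S)} with this depth and size has error $o(1)$.
\end{enumerate}
\end{theorem}

The hierarchy stated in the abstract follows by taking $k=2$, $\ell=L-1$, and $k_2$ so large that $2k_2/5\ge C$ and $5/k_2^2<\eta$. The exponents bounding the running time and the weights of the deep learner are then absolute constants.

\paragraph{Sample complexity.}
A learner that may output a shallow network of unlimited size could train a deep one and then expand it. A sample lower bound must therefore tie the size of the output to the data. The simplest such rule has the following behavior.

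\begin{corollary}\label{cor:occam}
Under Assumptions~\ref{ass:teacher}--\ref{ass:scales}, let $1\le\ell\le L$. Consider the rule that returns a smallest network interpolating the data, among those of depth at most $\ell$ with polynomial activations of degree at most $K$. With $Cd^{2K_{L-\ell+1}}$ samples it returns $f^\star$ almost surely. If $\ell<L$, then with at most $d^{K_{L-\ell+1}/5}$ samples its error is whp at least $1-o(1)$.
\end{corollary}

\paragraph{Teachers without separated scales.}
A lower bound holds for all degrees and widths.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:teacher} alone, let $\eps=\min_{0\le j<L}\eps_j$. Suppose that $\sigma\ge1$ and $K\ge(8\sigma/\eps)^{3\cdot2^\ell}$. For every $a>0$ there is $p$ such that, whp, all $(a,p)$-regular networks of depth at most $\ell$ and size at most $d^\sigma$ have error at least $1-o(1)$.
\end{theorem}

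For example, a stack of $\lceil3\cdot2^\ell\log_2(16\sigma)\rceil$ random quadratic layers of width $\sqrt d$ defeats all regular networks of depth $\ell$ and size $d^\sigma$.

\begin{remark}[Readouts]\label{rem:readout}
Both lower bounds extend to labels $g^\star(h^{(L)})$ with $g^\star$ continuous and of polynomial growth. The error is then at least $\Var g^\star(Z)-\eta$, where $Z\sim\mathcal N(0,1)$ and $p$ may depend on the fixed $\eta>0$. See Proposition~\ref{prop:main}.
\end{remark}

\section{Unbalanced Flattenings}\label{sec:flat}

This section states the ingredients of the lower bounds. They are proved in Appendix~\ref{app:lower}.

\paragraph{The target as a tree tensor.}
Let $\mathcal T$ be the rooted tree in which the root $o$ has level $L$ and every node of level $j\ge1$ has $k_j$ children. Write $j(v)$ for the level of $v$. The $K$ leaves are the tuples $t\in[k_1]\times\dots\times[k_L]$, and a node of level $j$ is specified by $(t_{j+1},\dots,t_L)$. Let $\mathcal T_m$ be the forest of $m$ copies of $\mathcal T$; only $m=1$ is needed for the identity readout. A \emph{labeling} assigns to each node an index $\iota(v)\in[d_{j(v)}]$. Its monomial is
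\[
X_\iota=\prod_{v:\,j(v)\ge1}\frac{\big(A^{(j(v))}_{\iota(v)}\big)_{\iota(\text{children of }v)}}{\sqrt{k_{j(v)}!}}\ \prod_{\text{leaves }t}x_{\iota(t)}.
\]
Call $\iota$ \emph{injective} if it is injective on each level $j<L$ of the forest. Let $f_m$ be the sum of $X_\iota$ over injective labelings of $\mathcal T_m$.

\begin{lemma}[Leading term]\label{lem:leading}
For every fixed $m\ge1$, $\|\He_m(f^\star)-f_m\|_2\to0$ in probability. For every continuous $g$ of polynomial growth, $\E_xg(f^\star)\to\E g(Z)$ in probability.
\end{lemma}

\paragraph{Weightings.}
A \emph{weighting} assigns a nonzero real $w_t$ to each leaf of $\mathcal T$, and is copied to $\mathcal T_m$. For a multiset $S$ of leaves put $w(S)=\sum_{t\in S}w_t$. For a node $v$, let $w(v)$ be the total weight of the leaves below it.

\begin{definition}\label{def:weight}
A weighting is \emph{$(\ell,\sigma)$-separating} if there are $\min_t|w_t|\ge\alpha_0\ge\dots\ge\alpha_\ell>0$ such that:
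\begin{enumerate}
\item[(W1)] $|w(v)|<\eps_{j(v)}$ for every node $v\ne o$, including the leaves;
\item[(W2)] for every $i\in[\ell]$ and every nonempty multiset $S$ of leaves,
\[
|w(S)|\ge\alpha_i|S|\qquad\text{or}\qquad(\alpha_{i-1}-\alpha_i)|S|\ge2\sigma;
\]
\item[(W3)] $\gamma:=\alpha_\ell K-|w(o)|>0$.
\end{enumerate}
\end{definition}

Put $b_v=\lceil d^{|w(v)|}\rceil$ for each nonroot node, and let $B=\prod_tb_t$, the product being over the leaves of $\mathcal T_m$. A tensor with one index per leaf is viewed as a matrix: leaves of positive weight index the columns, and the others index the rows. Condition (W2) controls the student.

\begin{lemma}[Students have low rank]\label{lem:rank}
Let $w$ be $(\ell,\sigma)$-separating, and let $N$ be any network with smooth activations, depth at most $\ell$ and size at most $d^\sigma$. Restrict the index of $\nabla^{mK}N(x)$ at each leaf $t$ to any set of $b_t$ coordinates. For every $x$, the resulting matrix has rank at most $CB^{1/2}d^{-\alpha_\ell mK/2}$.
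\end{lemma}

Condition (W1) controls the teacher. Let $n_j$ be the number of nodes of level $j$ in $\mathcal T_m$. A \emph{coloring} $\chi$ gives each nonroot node $v$ a set $I_v\subseteq[d_{j(v)}]$, divided into $e_v=\lfloor d_{j(v)}/(n_{j(v)}b_v)\rfloor$ blocks of size $b_v$. Sets on the same level must be disjoint. By (W1), $|I_v|\ge c\,d_{j(v)}$ for large $d$. Let $f_\chi$ be the sum of $X_\iota$ over labelings with $\iota(v)\in I_v$ for all nonroot $v$. For a choice $\beta$ of one block at each leaf, let $T_\beta$ be the corresponding matrix of coefficients of $f_\chi$ as a polynomial in $x$.

\begin{lemma}[Teachers have no large singular value]\label{lem:flat}
Under {\rm(W1)}, for every $\eta>0$, all large $d$ and every coloring,
\[
\E\max_\beta\|T_\beta\|_\op\le B^{1/4}\,d^{-mK/2+m|w(o)|/4+\eta}.
\]
\end{lemma}

\paragraph{From rank to correlation.}
A matrix of low rank can still have a large inner product with $T_\beta$ if its entries are large. The next lemma excludes this, and it is the only place where regularity is used.

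\begin{lemma}[Regular networks are smooth]\label{lem:smooth}
For all $\ell,\sigma,a,M$ and $\eta>0$ there is $p$ such that, for large $d$, every $(a,p)$-regular network $N$ of depth at most $\ell$ and size at most $d^\sigma$ satisfies
\[
\|\nabla^iN\|_2\le d^\eta(1+\|N\|_2)\qquad(i\le M).
\]
\end{lemma}

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass:teacher}, suppose that an $(\ell,\sigma)$-separating weighting exists. Let $g^\star$ be continuous and of polynomial growth. For all $a,\eta>0$ there is $p$ such that, whp, every $(a,p)$-regular network $N$ of depth at most $\ell$ and size at most $d^\sigma$ satisfies
\[
\|N-g^\star(f^\star)\|_2^2\ge\Var g^\star(Z)-\eta .
\]
If $g^\star$ is a polynomial, then $p$ can be chosen independently of $\eta$.
\end{proposition}

Theorems~\ref{thm:cost}(i) and~\ref{thm:general} follow from this proposition, with $g^\star$ the identity, and the next lemma.

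\begin{lemma}[Separating weightings]\label{lem:weights}
An $(\ell,\sigma)$-separating weighting exists in each of the following cases:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:scales} holds, $\ell<L$ and $\sigma=K_{L-\ell+1}/5$;
\item[(b)] $\sigma\ge1$ and $K\ge(8\sigma/\eps)^{3\cdot2^\ell}$, where $\eps=\min_{0\le j<L}\eps_j$.
\end{enumerate}
\end{lemma}

\section{Discussion and Limitations}

For these targets, the teacher's depth is enough for efficient training, and each layer removed multiplies the size exponent by the next teacher degree, up to a bounded factor.

The lower bounds do not cover ReLU or saturated neurons, for which the barriers of \citet{VS20} remain. The separation of adjacent depths needs very rapidly growing degrees, so it is an asymptotic statement with no numerical content at practical dimensions. For quadratic layers, Theorem~\ref{thm:general} separates only widely different depths, and we do not prove learnability there. Algorithm~\ref{alg} trains one layer at a time with a local loss, keeps the inner random weights frozen, and uses the teacher's degrees and widths as hyperparameters. We have not optimized its exponents. Whether end-to-end training on the squared loss achieves the same separation is open.

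\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu and Li(2023)]{AL23} Z.~Allen-Zhu and Y.~Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. \emph{COLT}, 2023.
\bibitem[Bhargav et~al.(2022)]{BDS22} C.~S. Bhargav, S.~Dutta and N.~Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. \emph{MFCS}, 2022.
\bibitem[Bruna(2026)]{Bru26} J.~Bruna. The multiscale single-index model: A stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.
\bibitem[Chen and Meka(2020)]{CM20} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem[Cohen et~al.(2016)]{CSS16} N.~Cohen, O.~Sharir and A.~Shashua. On the expressive power of deep learning: A tensor analysis. \emph{COLT}, 2016.
\bibitem[Dandi et~al.(2025)]{DPZK25} Y.~Dandi, L.~Pesce, L.~Zdeborov\'a and F.~Krzakala. The computational advantage of depth in learning high-dimensional hierarchical targets. \emph{NeurIPS}, 2025.
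\bibitem[Dandi et~al.(2026)]{DVATK26} Y.~Dandi, M.~Vilucchio, L.~Arnaboldi, H.~Tabanelli and F.~Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612, 2026.
\bibitem[Daniely(2017)]{Dan17} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem[Daniely(2026)]{Dan26} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem[Eldan and Shamir(2016)]{ES16} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem[Fu et~al.(2025)]{FWNL25} H.~Fu, Z.~Wang, E.~Nichani and J.~D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. \emph{ICLR}, 2025.
\bibitem[Hastings(2017)]{Has17} M.~B. Hastings. The asymptotics of quantum max-flow min-cut. \emph{Comm. Math. Phys.} 351, 2017.
\bibitem[Jin et~al.(2017)]{JGNKJ17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
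\bibitem[Kallman and Rota(1970)]{KR70} R.~R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In \emph{Inequalities II}, Academic Press, 1970.
\bibitem[Limaye et~al.(2021)]{LST21} N.~Limaye, S.~Srinivasan and S.~Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. \emph{FOCS}, 2021.
\bibitem[Lu and Li(2020)]{LL20} Y.~M. Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Information and Inference} 9, 2020.
\bibitem[Mondelli and Montanari(2018)]{MM18} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{COLT}, 2018.
\bibitem[Nichani et~al.(2023)]{NDL23} E.~Nichani, A.~Damian and J.~D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. \emph{NeurIPS}, 2023.
\bibitem[Nualart(2006)]{Nua06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
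\bibitem[Ren et~al.(2023)]{RZG23} Y.~Ren, M.~Zhou and R.~Ge. Depth separation with multilayer mean-field networks. arXiv:2304.01063, 2023.
\bibitem[Ren et~al.(2026a)]{RDKL26} Y.~Ren, Y.~Dandi, F.~Krzakala and J.~D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem[Ren et~al.(2026b)]{RWL26} Y.~Ren, Z.~Wang and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
\bibitem[Rolnick and Tegmark(2018)]{RT18} D.~Rolnick and M.~Tegmark. The power of deeper networks for expressing natural functions. \emph{ICLR}, 2018.
\bibitem[Safran(2026)]{Saf26} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem[Safran and Lee(2022)]{SL22} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks. \emph{COLT}, 2022.
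\bibitem[Tabanelli et~al.(2026)]{TDPK26} H.~Tabanelli, Y.~Dandi, L.~Pesce and F.~Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867, 2026.
\bibitem[Telgarsky(2016)]{Tel16} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Tomczak-Jaegermann(1974)]{TJ74} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. \emph{Studia Math.} 50, 1974.
\bibitem[Tropp(2016)]{Tro16} J.~A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 2016.
\bibitem[Vardi and Shamir(2020)]{VS20} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. \emph{NeurIPS}, 2020.
\bibitem[Vershynin(2018)]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
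\bibitem[Wang et~al.(2023)]{WNL23} Z.~Wang, E.~Nichani and J.~D. Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774, 2023.
\bibitem[Wen et~al.(2016)]{WYLZ16} Z.~Wen, C.~Yang, X.~Liu and Y.~Zhang. Trace-penalty minimization for large-scale eigenspace computation. \emph{J. Sci. Comput.} 66, 2016.
\bibitem[Wortsman-Zurich et~al.(2026)]{WTDKL26} A.~Wortsman-Zurich, H.~Tabanelli, Y.~Dandi, F.~Krzakala and B.~Loureiro. Scaling laws from sequential feature recovery: A solvable hierarchical model. arXiv:2605.14567, 2026.
\end{thebibliography}

\appendix

\section{Derivation of the lower bounds}\label{app:lower}

Both appendices use two standard facts. First, a scalar or tensor-valued polynomial $q$ satisfies, in any dimension and for $p\ge2$,
\begin{equation}\label{eq:hyper}
\|q\|_p\le(p-1)^{\deg q/2}\|q\|_2,\qquad \|\nabla^iq\|_2\le(\deg q)^{i/2}\|q\|_2 .
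\end{equation}
These follow from Gaussian hypercontractivity and the Hermite expansion. Second, an $s_1\times s_2$ matrix $G$ with independent centered Gaussian entries of variance at most one satisfies \citep[Theorem 4.4.5]{Ver18}
\begin{equation}\label{eq:gauss}
\mathbb P\big\{\|G\|_\op>C(\sqrt{s_1}+\sqrt{s_2}+t)\big\}\le2e^{-t^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:leading}}

In this proof $\E$ also averages over the teacher. Take independent inputs $x,x'$, with features $h^{(j)},h'^{(j)}$. Given the inputs and the layers below $j$, the pairs $(h^{(j)}_i,h'^{(j)}_i)$ are i.i.d.\ centered Gaussian vectors. Call their covariance $\Xi_j$, and set $\Xi_0=I_2$. With $D=d_{j-1}$ and $\kappa=k_j$,
\[
(\Xi_j)_{12}=D^{-\kappa}\sum_{\mathbf i\in[D]^\kappa}\mu_{\mathbf i}\,H_\kappa(h^{(j-1)})_{\mathbf i}\,H_\kappa(h'^{(j-1)})_{\mathbf i},
\]
where $\mu_{\mathbf i}\le\kappa!$ is the number of distinct rearrangements of $\mathbf i$. The diagonal entries have the same form. By induction and Minkowski's inequality, every moment of $\Xi_j$ is bounded uniformly in $d$.

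Tuples with a repeated index form a fraction $O(1/D)$ of the sum. For the other tuples the summand is $\prod_sh^{(j-1)}_{i_s}h'^{(j-1)}_{i_s}$. Given $\Xi_{j-1}$, it has mean $(\Xi_{j-1})_{12}^\kappa$, and disjoint tuples give independent summands. Hence each entry of $\Xi_j$ differs by $O(D^{-1/2})$ in $L^2$ from the $\kappa$th power of the same entry of $\Xi_{j-1}$. So $\Xi_L\to I_2$ in probability, and $(f^\star(x),f^\star(x'))$ converges in law to $\mathcal N(0,I_2)$ with bounded moments. The first two moments of $\E_xg(f^\star)$ therefore tend to $\E g(Z)$ and $(\E g(Z))^2$. This proves the second claim, and also gives $\E\,\He_m(f^\star)^2\to m!$.

Now view $\He_m(f^\star)$ as a polynomial in the independent Gaussian variables formed by $x$ and the teacher entries. Its total degree is the number of nodes of $\mathcal T_m$. Its homogeneous part of that degree is the sum of $X_\iota$ over \emph{all} labelings. For injective $\iota$ the monomial $X_\iota$ is multilinear. It is therefore orthogonal to every other monomial of at most the same degree, because such a monomial misses one of its variables. A monomial determines the multiset of labels on each level, so a noninjective labeling never produces the monomial of an injective one. Thus $\E[\He_m(f^\star)f_m]=\E f_m^2$.

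Two injective labelings give the same monomial exactly when they differ by one of the $m!\prod_{j(v)\ge1}k_{j(v)}!$ automorphisms of the forest. Consequently
\[
\E f_m^2=m!\,\frac{\#\{\text{injective labelings}\}}{\prod_{v}d_{j(v)}}\longrightarrow m!.
\]
It follows that $\E(\He_m(f^\star)-f_m)^2\to0$, and Markov's inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:rank}}

Fix $x$ and the coordinate sets. For a nonempty set $S$ of leaves of $\mathcal T_m$, let $\nabla_SF$ be the restriction of $\nabla^{|S|}F(x)$ to the coordinate sets of $S$, viewed as a matrix. Define its relative rank by
\[
\rr(F,S)=\rank(\nabla_SF)\prod_{t\in S}b_t^{-1/2}.
\]
The rank is at most the smaller side of the matrix, so for every $F$,
\begin{equation}\label{eq:trivial}
\rr(F,S)\le Cd^{-|w(S)|/2}.
\end{equation}
We show by induction on $i\le\ell$ that $\rr(F,S)\le Cd^{-\alpha_i|S|/2}$ for all $S$, whenever $F$ is an affine function of $x$ and of the neurons of depth at most $i$.

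For $i=0$, the matrix vanishes if $|S|\ge2$, and $\rr(F,\{t\})\le b_t^{-1/2}\le d^{-\alpha_0/2}$. For $i\ge1$, consider a neuron $g(z)$ of depth at most $i$. The chain rule gives
\[
\nabla_S\,g(z)=\sum_{\pi}g^{(|\pi|)}(z)\bigotimes_{S'\in\pi}\nabla_{S'}z,
\]
where $\pi$ runs over the boundedly many partitions of $S$. Rank is subadditive, and it is multiplicative under Kronecker products. The induction hypothesis for $z$ therefore gives $\rr(g(z),S)\le Cd^{-\alpha_{i-1}|S|/2}$. Summing over neurons gives $\rr(F,S)\le Cd^{\sigma-\alpha_{i-1}|S|/2}$. This is the required bound if $(\alpha_{i-1}-\alpha_i)|S|\ge2\sigma$. Otherwise (W2) and \eqref{eq:trivial} give it. Finally, take $F=N$ and let $S$ be the set of all leaves.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Call a node \emph{inner} if it is neither a leaf nor a root. Write $T_\beta=\sum_{\beta'}T_{\beta\beta'}$, where $\beta'$ chooses one block at each inner node. Fix $q\ge2$.

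\paragraph{One choice of blocks.}
The matrix $T_{\beta\beta'}$ is the contraction, along the edges of the forest, of one tensor $A_v$ for each nonleaf node $v$. The edge above $v$ has dimension $b_v$. The children of $v$ use disjoint index sets, so the entries of $A_v$ are independent Gaussians of variance at most $d_{j(v)-1}^{-k_{j(v)}}$. Let $B_v$ be the number of entries of $A_v$.

Direct the edge above $v$ upward if $w(v)\ge0$, and downward otherwise. Regard $A_v$ as a linear map from its incoming edges to its outgoing edges. At an inner node, $w(v)$ is the sum of the weights of the children. The input and output dimensions of $A_v$ therefore agree up to a constant factor, and both are at most $C\sqrt{B_v}$. At a root, both are at most $C\sqrt{B_v}\,d^{|w(o)|/2}$.

A directed forest has no directed cycle. Taking the nodes in topological order expresses $T_{\beta\beta'}$ as a product of maps $A_v\otimes I$ and permutations of tensor factors. Hence $\|T_{\beta\beta'}\|_\op\le\prod_v\|A_v\|_\op$. Now $\prod_vB_v=B\prod_{v\text{ inner}}b_v^2$. By \eqref{eq:gauss} and H\"older's inequality,
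\begin{equation}\label{eq:oneblock}
\big(\E\|T_{\beta\beta'}\|_\op^q\big)^{1/q}\le C_q\,B^{1/4}d^{-mK/2+m|w(o)|/4}\prod_{v\text{ inner}}\big(b_v/d_{j(v)}\big)^{1/2}.
\end{equation}

\paragraph{Summing over blocks.}
Attach an independent random sign to each block of each inner node $v$, and multiply $A^{(j(v))}_i$ by that sign for all $i$ in the block. This preserves the law of the teacher. It multiplies $T_{\beta\beta'}$ by the product of the signs selected by $\beta'$.

The Schatten class $S_q$ has type two \citep{TJ74}: for independent signs $\xi_i$ and fixed matrices $M_i$,
\[
\Big(\E\Big\|\sum_i\xi_iM_i\Big\|_{S_q}^q\Big)^{2/q}\le C_q\sum_i\|M_i\|_{S_q}^2 .
\]
Apply this to the signs of one node at a time, using Minkowski's inequality in $L^{q/2}$ after each step. The result is
\[
\big(\E\|T_\beta\|_{S_q}^q\big)^{2/q}\le C_q\sum_{\beta'}\big(\E\|T_{\beta\beta'}\|_{S_q}^q\big)^{2/q}.
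\]
There are at most $\prod_{v\text{ inner}}d_{j(v)}/b_v$ terms, which cancels the last factor in \eqref{eq:oneblock}. Comparing $S_q$ with the operator norm costs a factor of at most $d^{mK/q}$. So does the maximum over the at most $d^{mK}$ choices of $\beta$. Taking $q>2mK/\eta$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

A network of kind (P) is a polynomial of degree at most $d^{\ell/p}$, so \eqref{eq:hyper} gives the claim. Consider kind (S), and put $\|F\|_{M,q}=\sum_{i\le M}\|\nabla^iF\|_q$ for $2\le q<\infty$.

Let $\mathsf L=\Delta-x\cdot\nabla$ be the Ornstein--Uhlenbeck generator. Meyer's inequalities state that $\|F\|_{2s,q}$ is equivalent to $\|(I-\mathsf L)^sF\|_q$, with constants depending only on $s$ and $q$ \citep[Section 1.5]{Nua06}. The generator $\mathsf G$ of any contraction semigroup satisfies $\|\mathsf GF\|^2\le4\|F\|\,\|\mathsf G^2F\|$ \citep{KR70}. Iterating this for $\mathsf G=\mathsf L-I$ on $L^q$ gives, for even $M<M'$,
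\begin{equation}\label{eq:interp}
\|F\|_{M,q}\le C\,\|F\|_q^{1-M/M'}\,\|F\|_{M',q}^{M/M'},
\end{equation}
with $C$ independent of the dimension. The chain rule and H\"older's inequality also give
\begin{equation}\label{eq:chain}
\|\varphi(z)\|_{M,q}\le C\big(1+\|z\|_{M,Mq}\big)^M .
\end{equation}

Note that $(a,p)$-regularity becomes stronger as $p$ grows. We prove the following by induction on $i$: \emph{for all even $M$, all $q\ge2$ and all $\eta>0$, there is $p$ such that, for large $d$, every neuron of depth at most $i$ satisfies $\|\varphi(z)\|_{M,q}\le d^\eta$.} For $i=0$ there is nothing to prove.

Let $z$ be the preactivation of a neuron of depth at most $i$, and fix an even $M'>M$. Apply the induction hypothesis with parameters $(M',Mq,1)$ and sum over the incoming weights. This gives the crude bound $\|z\|_{M',Mq}\le d^{a+\sigma+2}$, whose exponent does not depend on $M'$. If $p\ge Mq$, regularity gives $\|z\|_{Mq}\le d^{1/p}$. By \eqref{eq:interp},
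\[
\|z\|_{M,Mq}\le C\,d^{\,1/p+(a+\sigma+2)M/M'}.
\]
Choose first $M'$ and then $p$ so that this exponent is below $\eta/(2M)$. Then \eqref{eq:chain} completes the induction.

The same crude bound holds for the output: $\|N\|_{M',2}\le d^{a+\sigma+2}$ once $p$ is large enough. A last use of \eqref{eq:interp}, with $M'$ large, proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:main}}

Fix $m\ge1$. In each monomial of $f_\chi$ the coordinates of $x$ are distinct. Gaussian integration by parts therefore gives
\[
\E_x[f_\chi N]=\E_x\sum_\beta\langle T_\beta,N_\beta(x)\rangle,
\]
where $N_\beta(x)$ is the block of $\nabla^{mK}N(x)$ selected by $\beta$. Each term is at most $\|T_\beta\|_\op\sqrt{\rank N_\beta}\,|N_\beta|$ in absolute value. The blocks are disjoint, and there are at most $d^{mK}/B$ of them. By Lemma~\ref{lem:rank} and the Cauchy--Schwarz inequality,
\[
|\E_x[f_\chi N]|\le Y_\chi\|\nabla^{mK}N\|_2,\qquad Y_\chi:=C\,B^{-1/4}d^{mK/2-\alpha_\ell mK/4}\max_\beta\|T_\beta\|_\op .
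\]
The variable $Y_\chi$ does not depend on $N$. Lemma~\ref{lem:flat} and (W3) give $\E Y_\chi\le d^{-\gamma/5}$ for large $d$.

Choose $\chi$ uniformly at random. Every injective labeling is compatible with $\chi$ with the same probability $\varpi$, and $\varpi\ge\prod_v|I_v|/d_{j(v)}\ge c$. No other labeling is ever compatible. Hence $f_m=\varpi^{-1}\E_\chi f_\chi$. Markov's inequality for $\E_\chi Y_\chi$ shows that whp, simultaneously for all regular networks of the given depth and size,
\begin{equation}\label{eq:corr}
|\E_x[f_mN]|\le d^{-\gamma/6}\|\nabla^{mK}N\|_2 .
\end{equation}

Let $g_0=\E g^\star(Z)$, $v=\Var g^\star(Z)$ and $y_0=g^\star(f^\star)-g_0$. By Lemma~\ref{lem:leading}, $\|y_0\|_2^2\to v$ in probability. We may assume $\|N-g_0\|_2\le R:=2\sqrt v+1$, since otherwise the error exceeds $v$. Choose a Hermite truncation $\sum_{m=1}^{m_0}c_m\He_m$ within $\eta/(8R)$ of $g^\star-g_0$ in Gaussian $L^2$. Lemma~\ref{lem:leading} gives, whp,
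\[
\Big\|y_0-\sum_{m=1}^{m_0}c_mf_m\Big\|_2\le\frac{\eta}{4R}.
\]
Take $p$ from Lemma~\ref{lem:smooth}, with $M=m_0K$ and exponent $\gamma/12$. Then the right side of \eqref{eq:corr} is $O(d^{-\gamma/12})$ for all $m\le m_0$. Since $\E_xf_m=0$,
\[
\|N-g^\star(f^\star)\|_2^2\ge\|y_0\|_2^2-2\E_x[y_0(N-g_0)]\ge v-\eta/2-o(1).
\]
For a polynomial readout, take $m_0=\deg g^\star$. Then $p$ does not depend on $\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}

\paragraph{Case (a).}
We construct weights that nearly cancel on each teacher node of level $j$, but cannot cancel too well on fewer than $K_j$ leaves.

The \emph{type} of a leaf is $\tau(t)=(t_1,\min(t_2,2),\dots,\min(t_L,2))$. There are $Q$ types. Let $w^0_t$ depend only on $t_1$. It equals $\frac{29}{30}$ for $\lfloor k/2\rfloor$ values of $t_1$, and $-\frac{29}{30}\lfloor k/2\rfloor/\lceil k/2\rceil$ for the others. Thus $w^0$ sums to zero over $t_1$, and $\frac{29}{60}\le|w^0_t|\le\frac{29}{30}$. For each $i\in[L]$ and each suffix $\tau_{\ge i}$ of a type, draw an independent variable $\xi_i(\tau_{\ge i})$, uniform on $[-1,1]$. Set
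\[
w_t=w^0_t+\sum_{i=1}^Ls_i\Big(\xi_i(\tau_{\ge i}(t))-\operatorname{avg}_{t_i\in[k_i]}\xi_i(\tau_{\ge i}(t))\Big),\qquad s_i=\frac{\eps_{i-1}}{120K_{i-1}} .
\]
The $i$th term is at most $2s_i$ in absolute value, and it sums to zero below every node of level at least $i$. Since $s_{i+1}\le s_i/2$, we have $\sum_{i>j}2s_i<\eps_j/(30K_j)$ for $0\le j<L$. Therefore
\[
\tfrac9{20}<|w_t|<1,\qquad |w(v)|<\eps_{j(v)}\quad(1\le j(v)<L),\qquad w(o)=0 .
\]
This gives (W1), and it gives (W3) for any $\alpha_\ell>0$.

We claim that for some outcome of the $\xi_i$, for every $j\in[L]$ and every multiset $S$,
\begin{equation}\label{eq:dioph}
1\le|S|<K_j\quad\Longrightarrow\quad|w(S)|\ge\nu_j|S|,\qquad\text{where }\nu_j=\frac{\eps_{j-1}}{120K_j^{Q+3}} .
\end{equation}
Let $c(\cdot)$ count the elements of $S$ with a given type suffix; the empty suffix has count $|S|$. The coefficient of $\xi_i(1,\tau_{>i})$ in $w(S)$ is
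\[
s_i\big(c(1,\tau_{>i})-c(\tau_{>i})/k_i\big).
\]
Suppose that these coefficients vanish for all $i\le j$ and all suffixes. Choose $\tau_{>j}$ with $c(\tau_{>j})\ge1$. Then $c(1,\dots,1,\tau_{>j})=c(\tau_{>j})/K_j$ lies strictly between $0$ and $1$, which is impossible. So for some $i\le j$ a coefficient has absolute value at least $s_i/k_i\ge\eps_{j-1}/(120K_j)$. Conditioning on the other variables gives
\[
\mathbb P\{|w(S)|\le\nu_jK_j\}\le K_j^{-Q-1}.
\]
The sum $w(S)$ depends only on the vector of type counts, which takes at most $K_j^Q$ values. Thus \eqref{eq:dioph} fails with probability at most $\sum_{j=1}^LK_j^{-1}<1$, proving the claim.

Let $j_\star=L-\ell+1\ge2$. Take $\alpha_0=9/20$ and $\alpha_i=\nu_{j_\star+i-1}$ for $i\in[\ell]$. To check (W2), put $j=j_\star+i-1$. If $|S|<K_j$, the first alternative is \eqref{eq:dioph}. Suppose that $|S|\ge K_j$. For $i=1$, we have $(\alpha_0-\alpha_1)|S|\ge\frac25K_{j_\star}=2\sigma$. For $i\ge2$, we have $j\ge3$ and $K_{j-1}\ge10$, so Assumption~\ref{ass:scales} gives
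\[
(\alpha_{i-1}-\alpha_i)|S|\ge\frac{\nu_{j-1}K_j}2=\frac{\eps_{j-2}k_j}{240K_{j-1}^{Q+2}}\ge\frac{K_{j-1}^4}{240}\ge K_{j_\star}\ge2\sigma .
\]

\paragraph{Case (b).}
Number the leaves $1,\dots,K$ so that the leaves below each node form an interval. With $\omega=\sqrt2-1$, set
\[
w_t=\eps\big(\lfloor t\omega\rfloor-\lfloor(t-1)\omega\rfloor-\omega\big),\qquad\alpha_i=\eps\,(8\sigma/\eps)^{2-3\cdot2^i}.
\]
Then $|w_t|\ge\eps\omega\ge\alpha_0$. Sums over intervals telescope and have absolute value below $\eps$. This gives (W1), and also (W3) because $\alpha_\ell K\ge64\eps$.

For integers $r$ and $s\ge1$ we have $|r^2-2s^2|\ge1$, and hence $|r-s\sqrt2|\ge1/(4s)$. Therefore $|w(S)|\ge\eps/(4|S|)$. Note that $\alpha_i=\eps\alpha_{i-1}^2/(64\sigma^2)\le\alpha_{i-1}/2$. If $|S|\le4\sigma/\alpha_{i-1}$, then $|w(S)|/|S|\ge\eps/(4|S|^2)\ge\alpha_i$. Otherwise $(\alpha_{i-1}-\alpha_i)|S|\ge2\sigma$. This proves (W2).\qed

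\section{Derivation of the upper bounds}\label{app:upper}

Assumptions~\ref{ass:teacher}--\ref{ass:scales} hold throughout. When discussing layer $j$, we write
\[
D=d_{j-1},\qquad r=d_j,\qquad\kappa=k_j,\qquad\theta=\theta_j=r/\sqrt D,\qquad A_a=A^{(j)}_a .
\]
For $j<L$ and large $d$ we have $\theta_j\le Cd_j^{-2}\le d_j^{-1/2}\le\theta_{j+1}$. Let $\Phi(z)$ be the vector of orthonormal Hermite polynomials of degree at most $\kappa$ on $\R^D$. The layer map $u_a(z)=\langle A_a,H_\kappa(z)\rangle$ can be written as $u=\bar A\Phi$, where $(\bar A\bar A^\top)_{ab}=\langle A_a,A_b\rangle$. Matrix error terms $O(\cdot)$ are in operator norm, $\otimes_s$ contracts $s$ indices, and $Z$ is a standard Gaussian vector.

\subsection{Gaussian comparison and the signal in each layer}

Whp the following hold for all layers and all $a,b\in[r]$.
\begin{enumerate}
\item[(E1)] $|\langle A_a,A_b\rangle-\mathbf 1_{a=b}|\le D^{-1/2}$. In particular, $\bar A\bar A^\top=I+O(\theta)$.
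\item[(E2)] For $1\le s<\kappa$, the $D^s\times D^{\kappa-s}$ flattening of $A_a$ has operator norm at most $CD^{-\min(s,\kappa-s)/2}$.
\item[(E3)] If $\kappa\ge5$, then $|A_a\otimes_{\kappa-1}A_b-\mathbf 1_{a=b}I/D|\le D^{-3/2}$.
\end{enumerate}
For (E2), $A_a$ has the law of the symmetrization of a tensor with independent Gaussian entries of variance $\mu_{\mathbf i}D^{-\kappa}\le\kappa!D^{-\kappa}$. Apply \eqref{eq:gauss} to each permuted flattening of that tensor. The differences in (E1) and (E3) are centered Gaussian quadratics. By Wick's formula, their mean squares are $O(D^{-\kappa})$ and $O(D^2\cdot D^{\kappa-1}D^{-2\kappa})=O(D^{1-\kappa})$. Markov's inequality with a high moment from \eqref{eq:hyper}, and a union bound, give (E1) and (E3). From now on we fix a teacher with these properties.

\begin{lemma}\label{lem:layer}
Let $G$ be a polynomial of bounded degree on $\R^r$, and let $S=\E\nabla^2G(Z)$.
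\begin{enumerate}
\item[(a)] $\|G\circ u\|_2\le C\|G\|_2$ and $|\E G(u(Z))-\E G(Z)|\le C\theta\|G\|_2$.
\item[(b)] If $G$ is even, then $\Cov\big(G(u(Z)),\Phi(Z)\Phi(Z)^\top\big)=\bar A^\top S\bar A+O(\theta\|G\|_2)$.
\item[(c)] If $G$ is even and $\kappa\ge5$, then $D\,\E\nabla^2(G\circ u)(Z)=\kappa\tr(S)I+O(r\theta\|G\|_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Pi_m$ project onto the $m$th Wiener chaos, and put $G_m=\Pi_mG$ and $\Gamma_{ab}=\nabla u_a\cdot\nabla u_b$. By the product formula \citep[Proposition 1.1.3]{Nua06}, $\Gamma_{ab}-\kappa\langle A_a,A_b\rangle$ is a sum of chaos terms whose kernels are constant multiples of the symmetrized contractions $A_a\otimes_sA_b$, $1\le s<\kappa$. These have norm $O(D^{-1/2})$ by (E1) and (E2). Hence $\|\Gamma-\kappa I\|_2\le C\theta$.

Since $\mathsf Lu=-\kappa u$ and $\mathsf LG_m=-mG_m$, the chain rule gives
\[
(\mathsf L+\kappa m)(G_m\circ u)=\langle\nabla^2G_m(u),\Gamma-\kappa I\rangle .
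\]
The eigenvalues of $\mathsf L$ are integers. By H\"older's inequality and \eqref{eq:hyper},
\[
\|(I-\Pi_{\kappa m})(G_m\circ u)\|_2\le C\theta\,\|\nabla^2G_m\circ u\|_2 .
\]
The top component $\Pi_{\kappa m}(G_m\circ u)$ is obtained, up to a constant, by applying $(\bar A^\top)^{\otimes m}$ to the kernel of $G_m$ and symmetrizing. Its norm is at most $C\|G_m\|_2$ by (E1). Induction on $m$, applied to the entries of $\nabla^2G_m$, now gives $\|G_m\circ u\|_2\le C\|G_m\|_2$ and
\begin{equation}\label{eq:chaos}
\Big\|G\circ u-\sum_m\Pi_{\kappa m}(G_m\circ u)\Big\|_2\le C\theta\|G\|_2 .
\end{equation}
Taking expectations in \eqref{eq:chaos} proves the second claim of (a).

(b) Let $q=v\cdot\Phi$ with $|v|=1$, and write $\Pi_\kappa q=\langle V,H_\kappa\rangle$ with $V$ symmetric. The polynomial $q^2$ has degree at most $2\kappa$, and $G_1=0$. By \eqref{eq:chaos},
\[
\Cov(G(u),q^2)=\tfrac12\sum_{a,b}S_{ab}\,\E[\Pi_{2\kappa}(u_au_b)\,q^2]+O(\theta\|G\|_2).
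\]
The last expectation equals $\kappa!^{-2}\sum_\pi\langle A_a\otimes A_b,\pi(V\otimes V)\rangle$, summed over permutations of the $2\kappa$ indices. The $2\kappa!^2$ permutations that preserve the two groups of indices contribute $2(\bar Av)_a(\bar Av)_b$. Every other term is at most $|A_a\otimes_sV|\,|A_b\otimes_sV|$ for some $1\le s<\kappa$, which is $O(1/D)$ by (E2). Since $\sum_{a,b}|S_{ab}|\le Cr\|G\|_2$, part (b) follows.

(c) For a unit vector $e\in\R^D$,
\[
\partial_e^2(G\circ u)=\sum_{a,b}\partial_{ab}G(u)\,\partial_eu_a\,\partial_eu_b+\sum_a\partial_aG(u)\,\partial_e^2u_a .
\]
By (E2) and \eqref{eq:hyper}, both $\partial_eu_a\partial_eu_b$ and $\partial_e^2u_a$ have $L^2$ norm $O(1/D)$. Their degrees are below $2\kappa$ and $\kappa$ respectively. Apply \eqref{eq:chaos} to the even polynomials $\partial_{ab}G$ and the odd polynomials $\partial_aG$. Only the constant terms $S_{ab}$ survive, so
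\[
\E\,\partial_e^2(G\circ u)=\sum_{a,b}S_{ab}\,\E[\partial_eu_a\partial_eu_b]+O(r\theta\|G\|_2/D).
\]
Finally $\E[\partial_eu_a\partial_eu_b]=\kappa\,e^\top(A_a\otimes_{\kappa-1}A_b)e$, and (E3) completes the proof.
\end{proof}

Iterating (a) shows that every polynomial $q$ of bounded degree on $\R^{d_j}$ satisfies
\begin{equation}\label{eq:compare}
\|q(h^{(j)})\|_p\le C_p\|q\|_2,\qquad|\E q(h^{(j)})-\E q(Z)|\le C\theta_j\|q\|_2,
\end{equation}
where $\theta_0=0$. Let $G^{(j)}$ be the square of the composition of the layers above $j$, so that $y^2=G^{(j)}(h^{(j)})$. Each layer map is even or odd, so $G^{(j)}$ is even. Part (a) gives $\|G^{(j)}\|_2\le C$. Put $S_j=\E\nabla^2G^{(j)}(Z)$. We have $S_L=2$ and $d_j\theta_j\to0$. Downward induction with (c) therefore gives
\begin{equation}\label{eq:signal}
d_jS_j=\frac{2K}{K_j}\,I+o(1)\qquad(1\le j\le L).
\end{equation}

\subsection{Sampling, random neurons and the loss landscape}

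\begin{lemma}\label{lem:sample}
Let $X$ be a random vector of dimension at most $Cd^k$, and let $\xi$ be a scalar random variable. Suppose that $\xi$ and all $v\cdot X$ with $|v|=1$ have $L^p$ norm at most $C_p$, for every $p$. Then whp the averages of $\xi$, $\xi X$ and $\xi XX^\top$ over $n$ independent copies are within $d_1^{-2}$ of their means, in operator norm.
\end{lemma}

\begin{proof}
For independent centered symmetric $s\times s$ matrices $M_\mu$, \citet[Theorem I]{Tro16} gives
\[
\E\Big\|\sum_\mu M_\mu\Big\|_\op\le C\Big(\log(2s)\,\Big\|\sum_\mu\E M_\mu^2\Big\|_\op\Big)^{1/2}+C\log(2s)\,\Big(\E\max_\mu\|M_\mu\|_\op^2\Big)^{1/2}.
\]
By H\"older's inequality, $\|\E[\xi^2|X|^2XX^\top]\|_\op\le Cd^k$, and $\xi|X|^2$ has $L^p$ norm at most $C_pd^k$. The expected error for $\xi XX^\top$ is thus at most $C\sqrt{d^k\log d/n}+C_pn^{1/p-1}d^k\log d$. For large $p$ this is $o(d_1^{-2})$, by \eqref{eq:params}. The other two errors have mean square $O(d^k/n)$.
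\end{proof}

Write $P=P_j$, $\delta=\delta_j$ and $\lambda=\lambda_j$.

\begin{lemma}\label{lem:neurons}
Whp over $w_1,\dots,w_n$, we have $\max_i|w_i|\le2\sqrt D$ and
\[
n^{-1/2}\big(\varphi(t_0+\delta\,w_i\cdot z)\big)_{i\le n}=\Omega\,\Phi(z)+\rho(z),
\]
where the matrix $\Omega$ satisfies $cP^2\lambda I\preceq\Omega^\top\Omega\preceq CI$, and $|\rho(z)|\le C(\delta\sqrt D\,|z|)^{\kappa+1}$.
\end{lemma}

\begin{proof}
The bound on $|w_i|$ is Gaussian concentration. Let $\pi_w(z)=\sum_{s\le\kappa}c_s\delta^s(w\cdot z)^s$, with $c_s=\varphi^{(s)}(t_0)/s!\ne0$. Let row $i$ of $\Omega$ hold the Hermite coefficients of $\pi_{w_i}/\sqrt n$. Taylor's theorem bounds $\rho$, and $\|\Omega\|_\op\le\max_i\|\pi_{w_i}\|_2\le C$.

For a unit vector $v$, put $q=v\cdot\Phi$. Then $|\Omega v|^2=\frac1n\sum_iR_v(w_i)^2$, where
\[
R_v(w)=\sum_{s\le\kappa}c_s\delta^s\big\langle w^{\otimes s},\E[Z^{\otimes s}q(Z)]\big\rangle .
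\]
Lemma~\ref{lem:sample} with $X=\Phi(w)$ shows that whp $|\Omega v|^2\ge\frac12\|R_v\|_2^2$ for all $v$.

For polynomials of degree at most $\kappa$, the Gaussian $L^2$ norm and the Frobenius norm of the symmetric monomial coefficient tensors agree within a factor $CD^{\kappa/4}=CP^{1/4}$. Indeed, converting between the two bases takes at most $\kappa/2$ partial traces, each of norm at most $\sqrt D$. Expanding one factor of $1=\E q^2$ in monomials gives $\max_s|\E[Z^{\otimes s}q]|\ge cP^{-1/4}$. Hence $\|R_v\|_2\ge c\delta^\kappa P^{-1/2}=cP\sqrt\lambda$.
\end{proof}

\begin{lemma}\label{lem:landscape}
Let $M$ be a symmetric $n\times n$ matrix with $\|M\|_\op\le1/10$. For $V\in\R^{r\times n}$ with $r<n$, put
\[
\mathcal R(V)=\tfrac14|VV^\top-I|^2-\tfrac12\tr(VMV^\top).
\]
Suppose that $|\nabla\mathcal R(V)|\le\eta\le1/10$ and $\nabla^2\mathcal R(V)\succeq-\eta I$. Then there is $Y$ with orthonormal rows such that $\|V-Y\|_\op\le\|M\|_\op+2\eta$. Its rows span a top-$r$ eigenspace of a symmetric matrix within $5\eta$ of $M$.
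\end{lemma}

\begin{proof}
Put $X=VV^\top$. For unit vectors $a,b$ with $Vb=0$, the second derivative of $\mathcal R$ in the direction $ab^\top$ is $a^\top(X-I)a-b^\top Mb$. Let $M_\perp$ be the compression of $M$ to $\ker V$. Then
\begin{equation}\label{eq:order}
\lambda_{\min}(X-I)+\eta\ge\lambda_{\max}(M_\perp).
\end{equation}
In particular $X\succeq\frac45I$, and $Y=X^{-1/2}V$ has orthonormal rows. The gradient is $(X-I)V-VM$, so $\|(X-I)Y-YM\|_\op\le2\eta$. It follows that $\|X-I-YMY^\top\|_\op\le2\eta$, and hence $\|V-Y\|_\op\le\|X-I\|_\op\le\|M\|_\op+2\eta$.

It also follows that the block of $M$ between the row space of $Y$ and $\ker V$ has norm at most $2\eta$. So $M$ is within $5\eta$ of the block diagonal matrix with blocks $X-I+\eta I$ and $M_\perp$. By \eqref{eq:order}, the first block carries its top $r$ eigenvalues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}

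We prove by induction that whp, for each $j<L$, there is an orthogonal matrix $R_j$ with
\begin{equation}\label{eq:invariant}
\|\hat h^{(j)}-R_jh^{(j)}\|_p\le C_p\,d_j^{-1/2}\qquad\text{for all }p\ge2 .
\end{equation}
The case $j=0$ is trivial. At stage $j\le L$, condition on the earlier stages, and write $h=h^{(j-1)}$ and $\hat h=\hat h^{(j-1)}$. The law of the $w_i$ is rotation invariant, so we may assume $R_{j-1}=I$. Put $\zeta=\theta+d_1^{-2}$. Then $1/P\le D^{-1/2}\le\zeta$. Moreover $\zeta\le Cr^{-2}$ if $j<L$, and $\zeta\le2d_{L-1}^{-1/2}$ if $j=L$.

\paragraph{Step 1: moments.}
Let $q$ have degree at most $\kappa$. Applying \eqref{eq:compare} to each entry of $\nabla^iq$ and using \eqref{eq:hyper} gives $\|\nabla^iq(h)\|_p\le C_p\|q\|_2$. Taylor's formula and \eqref{eq:invariant} then give
\begin{equation}\label{eq:stable}
\|q(\hat h)-q(h)\|_p\le C_pD^{-1/2}\|q\|_2,\qquad\|q(\hat h)\|_p\le C_p\|q\|_2 .
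\end{equation}
Put $\hat\Phi=\Phi(\hat h)$. We replace empirical averages by expectations using Lemma~\ref{lem:sample}, then $\hat h$ by $h$ using \eqref{eq:stable}, and then $h$ by a Gaussian vector using \eqref{eq:compare}. Each replacement costs $O(\zeta)$, uniformly over unit test vectors. Together with Lemma~\ref{lem:layer}(b), this gives whp
\begin{equation}\label{eq:moments}
\begin{aligned}
\hat\E[\hat\Phi\hat\Phi^\top]&=I+O(\zeta),\\
\hat\E[(y^2-\hat\E y^2)\hat\Phi\hat\Phi^\top]&=\bar A^\top S_j\bar A+O(\zeta)&&(j<L),\\
\hat\E[y\,\hat\Phi^\top]&=\bar A+O(\zeta)&&(j=L).
\end{aligned}
\end{equation}

\paragraph{Step 2: whitened coordinates.}
By Lemma~\ref{lem:neurons}, $\psi=\Omega\hat\Phi+\rho(\hat h)$. Since $\|\hat h\|_p\le C_p\sqrt D$ and $D^{\kappa+1}\le P^{3/2}$,
\[
\|\rho(\hat h)\|_p\le C_p(\delta D)^{\kappa+1}\le C_p\sqrt\lambda/P .
\]
Chebyshev's inequality gives whp $\hat\E y^2\le C$ and $\hat\E[(1+y^4)|\rho(\hat h)|^2]\le C\lambda/P^2$. Apply the triangle inequality to $(v^\top\Sigma v)^{1/2}=(\hat\E(v\cdot\psi)^2+\lambda|v|^2)^{1/2}$ and use \eqref{eq:moments}. This gives
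\[
(1-C\zeta)(\Omega\Omega^\top+\lambda I)\preceq\Sigma\preceq(1+C\zeta)(\Omega\Omega^\top+\lambda I).
\]
In particular $\lambda I\preceq\Sigma\preceq CI$. Because $\Omega^\top\Omega\succeq cP^2\lambda I$, the matrix $J=\Sigma^{-1/2}\Omega$ satisfies $J^\top J=I+O(\zeta)$. Write
\[
\tilde\psi=\Sigma^{-1/2}\psi=J\hat\Phi+\tilde\rho,\qquad|\tilde\rho|\le|\rho(\hat h)|/\sqrt\lambda,\qquad V=U\Sigma^{1/2}.
\]
These coordinates are used only in the analysis. For every orthogonal $R$,
\[
U\psi-Rh^{(j)}=(VJ-R\bar A)\hat\Phi+R\big(u(\hat h)-u(h)\big)+V\tilde\rho .
\]
If $\|V\|_\op\le2$, applying \eqref{eq:stable} to each of the $r$ rows gives
\begin{equation}\label{eq:finalerror}
\|U\psi-Rh^{(j)}\|_p\le C_p\sqrt r\,\big(\|V-R\bar AJ^\top\|_\op+\zeta\big).
\end{equation}

\paragraph{Step 3: hidden layers.}
Let $j<L$. Then $\mathcal R_j(U)=\mathcal R(V)$, where $\mathcal R$ is the loss of Lemma~\ref{lem:landscape} with $M=\hat\E[(y^2-\hat\E y^2)\tilde\psi\tilde\psi^\top]$. By the Cauchy--Schwarz inequality, the terms involving $\tilde\rho$ contribute $O(1/P)$ to $M$. By (E1), $\bar AJ^\top$ is within $O(\zeta)$ of a matrix $Y_0$ with orthonormal rows. Thus \eqref{eq:moments} and \eqref{eq:signal} give
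\begin{equation}\label{eq:spike}
M=Y_0^\top S_jY_0+O(r^{-2}),\qquad(c/r)I\preceq S_j\preceq(C/r)I .
\end{equation}

We next check the hypotheses of Lemma~\ref{lem:pgd} for $F=\sqrt{r+\mathcal R}$. Since $\|M\|_\op\le1/10$,
\[
r+\mathcal R(V)\asymp r+|VV^\top|^2\ge c\,(1+|V|)^4/r .
\]
In particular $F$ is well defined. For $i=1,2,3$, the $i$th derivative of $\mathcal R$ has norm at most $C(1+|V|)^{4-i}$ as a multilinear form. So the second and third derivatives of $F$ are bounded everywhere by $Cr^{5/2}$. The same holds in the variable $U$, because $\Sigma\preceq CI$. For large $d$ we have $Cr^{5/2}\le d$ and $F(0)\le d$, so Lemma~\ref{lem:pgd} applies with $\Lambda=d$.

Since $\Sigma\succeq\lambda I$, the point returned by PGD whp satisfies $|\nabla_VF|\le1/d$ and $\nabla_V^2F\succeq-I/d$. Now $\nabla\mathcal R=2F\nabla F$ and $\nabla^2\mathcal R\succeq2F\nabla^2F$. The first identity gives
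\[
\|V\|_\op^3-\tfrac{11}{10}\|V\|_\op\le|\nabla\mathcal R|\le C\sqrt r\,(1+\|V\|_\op^2)/d .
\]
This forces $\|V\|_\op\le2$, and hence $F\le C\sqrt r$. Lemma~\ref{lem:landscape} therefore applies with $\eta=C\sqrt r/d\le r^{-2}$. By \eqref{eq:spike}, its matrix $Y$ spans the top eigenspace of an $O(r^{-2})$ perturbation of $Y_0^\top S_jY_0$, whose spectral gap is at least $c/r$. The Davis--Kahan theorem gives an orthogonal $R_j$ with $\|Y-R_jY_0\|_\op\le C/r$. Consequently $\|V-R_j\bar AJ^\top\|_\op\le C/r$, and \eqref{eq:finalerror} proves \eqref{eq:invariant}.

\paragraph{Step 4: output layer.}
For $j=L$, the ridge loss has Hessian $\Sigma$. In the variable $V$, its minimizer is $V_*=\hat\E[y\tilde\psi^\top]=\bar AJ^\top+O(\zeta)$, by \eqref{eq:moments}. Each gradient step multiplies $V-V_*$ by $I-\Sigma/d$, so the final iterate is within $Ce^{-d}$ of $V_*$. Then \eqref{eq:finalerror} with $r=1$ gives $\|\hat f-f^\star\|_2\le Cd_{L-1}^{-1/2}$.

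\paragraph{Step 5: cost and regularity.}
Since $\eps_{j-1}k_j^2\le k^2$, we have $1/\lambda_j=P_j^{8k_j+3}\le d^{10k^2}$ for large $d$. By Lemma~\ref{lem:pgd}, the total number of steps is $O(d^{8+40k^2}\log^4d)\le d^{43k^2}$. Each trained matrix satisfies $\|U\|_\op\le2\lambda_j^{-1/2}$, and $\delta_j|w_i|\le1$. So all weights of the resulting network are at most $d^{6k^2}$. By \eqref{eq:stable}, every preactivation $t_0+\delta_jw_i\cdot\hat h^{(j-1)}$ has $L^p$ norm at most $C_p$. The network is therefore $(6k^2,p)$-regular for large $d$.\qed

\subsection{Proofs of Theorem~\ref{thm:cost}(ii) and Corollary~\ref{cor:occam}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(ii)]
The argument also covers $\ell=L$. By polarization, a monomial $z_{a_1}\cdots z_{a_i}$ is a combination, with bounded coefficients, of the powers $(\pm z_{a_1}\pm\dots\pm z_{a_i})^i$. So one hidden layer of $O(D^\kappa)$ power neurons computes any polynomial map of degree $\kappa$ in $D$ variables. Use one such layer for $x\mapsto h^{(L-\ell+1)}$, and one for each of the $\ell-1$ remaining teacher layers. The latter have $O(d_{j-1}^{k_j})=O(d)$ neurons each. This gives the exact representation. Under (E1), all its weights are polynomially bounded.

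For kind (S), replace each power $t^i$ by the finite difference
\[
\frac1{\delta^i\varphi^{(i)}(t_0)}\sum_{s=0}^i(-1)^{i-s}\binom is\varphi(t_0+s\delta t)=t^i+O(\delta|t|^{i+1}).
\]
Induction over the layers, with H\"older's inequality, gives an exponent $C_0$, independent of $p$ and $\delta$, with the following property. If $\delta\le d^{-C_0}$, then every argument $t$, and the output, has $L^p$ norm at most $C_pd^{C_0}$ and is changed by at most $C_p\delta d^{C_0}$ in $L^p$. Take $\delta=d^{-C_0-1}$. The error tends to zero, the new preactivations $t_0+s\delta t$ have bounded moments, and the weights are at most $d^a$ for some $a$ independent of $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:occam}]
The target is a linear combination of powers of linear forms of degree at most $K$. On $n'$ data points, at most $n'$ of these functions span the evaluation vectors of all of them. So some network of depth one and size at most $n'$ interpolates the data, and the rule returns a network of size at most $n'$. That network is of kind (P) for large $d$, so Theorem~\ref{thm:cost}(i) gives the lower bound.

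For the upper bound, the rule returns a network of size at most $s=O(d^{K_{L-\ell+1}})$, since the exact representation interpolates. There are finitely many architectures of that size, each with $O(s^2)$ parameters. The polynomials they compute therefore lie in an algebraic variety of dimension $O(s^2)$. A new sample intersects the current variety with the hyperplane $\{N:N(x)=f^\star(x)\}$. A nonzero polynomial vanishes on a null set, so almost surely this hyperplane contains no irreducible component other than the point $\{f^\star\}$. Every other component thus loses dimension or disappears. After $O(s^2)$ samples, only $f^\star$ remains.
\end{proof}

\end{document}
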